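# On the completeness of sieves and random penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, under weak conditions on the model, if some estimate of a functional attains the Fisher information bound, then so does a substitution maximum likelihood estimate (MLE). No relation between the size of the parameter space and the smoothness of the functional is required. The result has two forms. In a dominated model that is a countable union of sets totally bounded in total variation, it holds for a penalized MLE whose penalty is drawn independently of the data. For i.i.d. observations with atomless laws, if these sets have finite χ²-entropy and the functional satisfies a continuity condition, it holds for the unpenalized MLE over a nonrandom finite sieve. The elements of this sieve are densities of the model multiplied by factors tending uniformly to one. On each of these sets, the two methods also match the entire risk function of any estimate under any bounded metric loss, up to a factor close to 2 and a small additive term. The sieve and the penalty depend on the functional and come from a fixed point theorem. In contrast, for the squared norm in the Gaussian sequence model, convex sieves and penalties can be efficient everywhere only if they converge faster than $n^{-1/4}$.

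*Key words and phrases.* Efficiency, complete class, maximum likelihood, penalization, sieves, substitution.

## 1. Introduction

Suppose that the law of the data is indexed by $\theta$ in a possibly infinite-dimensional space $\Theta$, and that a real number $f(\theta)$ is wanted. The likelihood approach is to maximize over a sieve, or with a penalty, and to report $f(\hat\theta_n)$.

Shen (1997) proved that this estimate is efficient under two kinds of conditions. The first is stochastic equicontinuity, which is expected when the metric entropy of $\Theta$ grows like $u^{-r}$ with index $r<2$. The second is compensation: if the remainder in the linear approximation of $f$ has order $\omega$, then $\|\hat\theta_n-\theta\|^\omega$ must be $o_p(n^{-1/2})$. For the usual nonlinear functionals $\omega=2$, and compensation again requires $r<2$. He singled out two questions about large parameter spaces. Does any estimate attain the Fisher bound? Do the variants of maximum likelihood attain it?

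The two questions have since been studied by different methods. The answer to the first can be negative [Ritov and Bickel (1990)], but it is often positive far beyond the compensation condition. The efficient estimates are then built by higher-order bias correction; see Bickel and Ritov (1988), Laurent (1996), Robins, Li, Tchetgen and van der Vaart (2008), Koltchinskii and Zhilova (2021) and Chang and Kuchibhotla (2026). Work on the second question gives sufficient conditions under which the remainder of a substitution estimate is negligible; see Chen and Shen (1998), Qiu, Luedtke and Carone (2021) and García Meixide, Wang, Schuler and van der Laan (2026). In fixed dimension, Firth (1993) used a penalty to cancel the leading bias.

In this paper we show that the two questions have the same answer, provided that random penalties, or sieves slightly outside the model, are allowed. Given any estimate $T_n$, we construct an MLE such that

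$$f(\hat\theta_n)=T_n+o_p(n^{-1/2})$$

at every parameter value at which $T_n$ is efficient. For a randomly penalized MLE, we need only a dominated model that is a countable union of totally bounded sets. For a nonrandom sieve MLE, we need i.i.d. observations with atomless laws, finite χ²-entropy of these sets, and continuity of $f$ under small reweightings of the density. The entropy may grow at any rate. The same estimate can be made to lie in prescribed confidence sets whose coverage tends to one. In our examples this makes it rate optimal for $\theta$ as well.

The proof rests on a finite-sample comparison that is not limited to smooth functionals. It shows that these MLE's match the risk function of any estimate, under any bounded metric loss, up to a factor close to 2 and a small additive term. This is the sense in which we call the methods complete, by analogy with Wald's (1950) theorem on Bayes rules.

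The closest earlier result known to us is due to Acharya, Das, Orlitsky and Suresh (2017). For symmetric functionals of a discrete distribution, they showed that substitution of the profile MLE at most doubles the error of any estimate, while the probability of error is multiplied by at most $\exp(3n^{1/2})$. That factor leaves no conclusion about errors of order $n^{-1/2}$. We remove it, in general models, by letting the sieve depend on the problem. For efficient estimates we also remove the doubling. Our results are existence theorems, and we do not claim that the estimates are computationally feasible.

Section 2 defines the methods and Section 3 gives examples. Section 4 contains the finite-sample theory and Section 5 the efficiency theorem. Section 6 discusses the construction and its sources. Section 7 verifies the examples, and Section 8 contains the proofs of the general results.

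## 2. Estimation methods

For each $n$, the data $\mathbf Y$ have density $\mathbf p_\theta$ with respect to a σ-finite measure. In the i.i.d. case, $\mathbf Y=(Y_1,\dots,Y_n)$ and $\mathbf p_\theta=\prod_i p_\theta(Y_i)$. All results hold for every measurable choice among maximizers.

### 2.1. The method of sieves

Consider i.i.d. observations, and fix a statistic $X=X(Y)$. In regression $X$ will be the covariate, and in density estimation $X=Y$. A *reweighting* of $\vartheta\in\Theta$ is a probability density

$$\tilde p(y)=p_\vartheta(y)\,h(X(y)),\qquad |\log h|\le 1. \tag{2.1}$$

We call $\vartheta$ its *base*. Our sieves are finite nonrandom sets $\mathcal P_n$ of reweightings. As in Shen (1997), a sieve need not be contained in the model. The sieve MLE $\hat p_n$ maximizes $\sum_i\log\tilde p(Y_i)$ over $\mathcal P_n$, and $\hat\theta_n$ denotes its base. The substitution estimate is $f(\hat p_n)$, the value of the functional at the fitted density itself.

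A bound on $\log h$ is essential for the problem to be meaningful. Without one, tall spikes could record the sample, and any estimate could be disguised as a sieve MLE. In our sieves $\sup|\log h|$ tends to zero.

### 2.2. The method of penalization

A *random penalty* is a random real function $J_n$ on a fixed finite subset of $\Theta$. It is independent of the data, and its law does not involve the unknown parameter. We put $J_n=\infty$ off this subset. The penalized MLE $\hat\theta_n$ maximizes

$$\log\mathbf p_\vartheta(\mathbf Y)-J_n(\vartheta)$$

over $\Theta$. Thus the penalty is drawn before the data are seen, and the estimate belongs to the model.

## 3. Some examples and illustrative conclusions

Efficiency is defined in Section 5. The entropy index in each example is $1/\alpha$, so the compensation condition corresponds to $\alpha>1/2$.

**EXAMPLE 1 (Density estimation).** Let $\Theta$ consist of the densities on $[0,1]$ whose minimum exceeds $b\in(0,1)$ and whose $\alpha$-Hölder constant is less than $B$. Let $f(\theta)=-\int\theta\log\theta$.

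**PROPOSITION 1.** *If $1/4<\alpha\le1$, there are nonrandom finite sieves such that, at every $\theta\in\Theta$, the entropy $f(\hat p_n)$ of the sieve MLE is efficient with variance $\mathrm{Var}_\theta\log\theta(Y)$, and*

$$\|\hat p_n-\theta\|_2=O_p(n^{-\alpha/(2\alpha+1)}).$$

**EXAMPLE 2 (Nonparametric regression).** We observe $Y_i=(X_i,Z_i)$ with $Z_i=\theta(X_i)+e_i$. Here $X_i$ is uniform on $[0,1]$ and $e_i$ is an independent standard normal variable. Let $\Theta$ consist of the functions whose supremum norm and $\alpha$-Hölder constant are less than $B$. Let $f(\theta)=\int\theta^2$.

**PROPOSITION 2.** *If $1/4<\alpha\le1$, there are penalties on $\Theta$, determined by the design points alone, such that at every $\theta\in\Theta$ the penalized least-squares estimate has the following properties: $f(\hat\theta_n)$ is efficient with variance $4\int\theta^2$, and $\|\hat\theta_n-\theta\|_2=O_p(n^{-\alpha/(2\alpha+1)})$.*

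In both examples, efficiency and the optimal rate are obtained together for every entropy index in $[1,4)$. The next example identifies a class of methods for which the cutoff at index 2 is exact.

**EXAMPLE 3 (Convex methods).** We observe $Y_j=\theta_j+n^{-1/2}\xi_j$, $j\ge1$, with independent standard normal $\xi_j$. Let

$$\Theta=\{\theta:\sup_j j^{\alpha+1/2}|\theta_j|<\infty\},\qquad \alpha>0,$$

and let $f(\theta)=\|\theta\|^2$. Call $\hat\theta_n$ *convex* if it maximizes

$$\langle\mathbf Y,\vartheta\rangle-\tfrac12\|\vartheta\|^2-J_n(\vartheta)$$

over a convex subset of $\ell_2$ on which this expression is defined, with $J_n$ convex. The set and the penalty may depend on $f$, and may be random if they are independent of the data.

**PROPOSITION 3.**

(i) *If $\hat\theta_n$ is convex and $f(\hat\theta_n)$ is efficient at $0$, $\theta$ and $-\theta$, then $\|\hat\theta_n-\theta\|=o_p(n^{-1/4})$ under $\theta$.*

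(ii) *A convex estimate with $f(\hat\theta_n)$ efficient on all of $\Theta$ exists if and only if $\alpha>1/2$.*

(iii) *A randomly penalized MLE with this property exists whenever $\alpha>1/4$.*

## 4. General theory

Write $\Theta=\bigcup_jK_j$ with $K_1\subset K_2\subset\cdots$. Typically the $K_j$ are smoothness balls of increasing radius, or all equal $\Theta$. A sequence of parameter values is *bounded* if it lies in one $K_j$.

A *loss* is any function $W(\vartheta,\mathbf y)$ with values in $[0,1]$ that is measurable in $\mathbf y$. It compares a parameter value with the data. Examples are the distance from $\vartheta$ to a given estimate, and the indicator that $\vartheta$ is outside a given confidence set.

### 4.1. The method of penalization

**CONDITION A (Total boundedness).** For each $j$ and $n$, the set $\{\mathbf p_\theta:\theta\in K_j\}$ is totally bounded in $L_1$.

**THEOREM 1 (Penalization).** *Assume Condition A. Fix $n$, $K=K_j$, a loss $W$ and $\gamma>0$. There is a random penalty on a finite subset of $K$ such that*

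$$E_\theta W(\hat\theta_n,\mathbf Y)\le E_\theta W(\theta,\mathbf Y)+\gamma\qquad\text{for every }\theta\in K. \tag{4.1}$$

In words, the estimate agrees with the data as well as the true parameter does, according to any one criterion chosen in advance.

### 4.2. The method of sieves

**CONDITION B (Finite entropy).** The observations are i.i.d., and the law of $X$ is atomless under every $\theta$. For each $j$ and $u>0$ there are finitely many probability densities $g_1,\dots,g_N$ such that

$$\min_l\int p_\theta^2/g_l\le1+u^2\qquad\text{for all }\theta\in K_j .$$

Let $H(u,K_j)$ be the logarithm of the least such $N$. Condition B implies Condition A, because $\int p_\theta^2/g\le1+u^2$ gives $\|\mathbf p_\theta-g^{\otimes n}\|_1\le nu$.

**THEOREM 2 (Sieves).** *There are absolute constants $c_0,c_1>0$ with the following property. Assume Condition B. Fix $n$, $K=K_j$ and a loss $W$, and let $L$ satisfy*

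$$H(u,K)+nu^2+\log(n+1)\le L\le c_0n$$

*for some $u>0$. Then there is a finite set $F\subset K$ such that, for every $\tau>0$, some finite nonrandom sieve of reweightings with bases in $F$ has the following two properties. Each of its elements satisfies*

$$|\log h|\le c_1(L/n)^{1/2},\qquad\|\tilde p-p_\vartheta\|_1\le\tau. \tag{4.2}$$

*The base of the sieve MLE satisfies, for every $\theta\in K$,*

$$E_\theta W(\hat\theta_n,\mathbf Y)\le\{1+c_1(L/n)^{1/2}\}\,E_\theta W(\theta,\mathbf Y)+c_1e^{-L}. \tag{4.3}$$

**COROLLARY 1.** *Let $g$ map $\Theta$ into a metric space with metric $d\le1$. Let $T$ be an estimate of $g(\theta)$, let $s\ge1$, and put $r(\theta,T)=\{E_\theta d^s(T,g(\theta))\}^{1/s}$. In the setting of Theorem 1, the penalty can be chosen so that*

$$r(\theta,g(\hat\theta_n))\le2r(\theta,T)+\gamma^{1/s}\qquad\text{for all }\theta\in K.$$

*In the setting of Theorem 2, the same holds with factor $2+c_1(L/n)^{1/2}$ and additive term $(c_1e^{-L})^{1/s}$.*

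**REMARK 1.** The comparison holds separately at each $\theta$, so it transfers adaptive rates as well as minimax rates. If $H(u,K)=O(u^{-r})$ with $r>0$, we may take $L$ of order $n^{r/(2+r)}$. The additive term is then smaller than any power of $1/n$, and $\log h$ is of the order $n^{-1/(2+r)}$ of the usual convergence rate.

**REMARK 2.** A reweighting leaves the conditional law of $Y$ given $X$ unchanged. If the model places no restriction on the law of a covariate $X$, the sieve therefore stays inside the model. In every case, maximizing first over $h$ shows that $\hat\theta_n$ is a penalized MLE with penalty $-\max_h\sum_i\log h(X_i)$, where the maximum is over the sieve elements with base $\vartheta$. This penalty depends on the data only through $X_1,\dots,X_n$.

## 5. Efficiency

### 5.1. Definitions

Fix $\theta$. We use the usual setting of local asymptotic normality. Let $V\ne\{0\}$ be an inner product space with completion $\bar V$. Let $\Delta_n$ be a linear isometry from $\bar V$ into the square-integrable functions of the data, with $\Delta_n(v)\Rightarrow N(0,\|v\|^2)$ under $\theta$. Suppose that there are $v^*\in\bar V$ and, for each $v\in V$, a bounded sequence $\theta_{n,v}$, with $\theta_{n,0}=\theta$, such that

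$$\log\frac{\mathbf p_{\theta_{n,v}}}{\mathbf p_\theta}=\Delta_n(v)-\tfrac12\|v\|^2+o_p(1),\qquad n^{1/2}\{f(\theta_{n,v})-f(\theta)\}\to\langle v^*,v\rangle .$$

In i.i.d. models, $V$ is a space of scores and $\Delta_n(v)=n^{-1/2}\sum_iv(Y_i)$. An estimate $T_n$ is *efficient at $\theta$* if

$$n^{1/2}\{T_n-f(\theta)\}=\Delta_n(v^*)+o_p(1). \tag{5.1}$$

This is the standard characterization of a regular estimate attaining the Fisher bound $\|v^*\|^2$ [van der Vaart (1998), Lemma 25.23].

We need only the following weaker property, which also makes sense along a moving parameter $\theta_n$.

**CONDITION C (One-dimensional approximation).** There is $\bar\sigma<\infty$ such that for every $\varepsilon>0$ one can find bounded sequences $\theta_{n,t}$, $t\in\mathbb R$, with $\theta_{n,0}=\theta_n$, numbers $|\sigma_n|\le\bar\sigma$, and statistics $\Delta_n$, for which the following hold under $\theta_n$. First, $\Delta_n\Rightarrow N(0,1)$. Second, for each $t$,

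$$\log\frac{\mathbf p_{\theta_{n,t}}}{\mathbf p_{\theta_n}}=t\Delta_n-\tfrac12t^2+o_p(1),\qquad n^{1/2}\{f(\theta_{n,t})-f(\theta_n)\}=\sigma_nt+o(1). \tag{5.2}$$

Third,

$$\limsup_nP_{\theta_n}\big(|n^{1/2}\{T_n-f(\theta_n)\}-\sigma_n\Delta_n|>\varepsilon\big)\le\varepsilon. \tag{5.3}$$

Efficiency at $\theta$ implies Condition C for $\theta_n\equiv\theta$. To see this, choose a unit vector $v\in V$ with $\|v^*-\langle v^*,v\rangle v\|$ small, use the alternatives $\theta_{n,tv}$, and apply Chebyshev's inequality.

For sieves we also need $f$ to be defined near the model.

**CONDITION D (Continuity).** The functional $f$ is defined on reweightings. For each $\vartheta$, we have $f(\tilde p)\to f(\vartheta)$ when reweightings $\tilde p$ of $\vartheta$ converge to $p_\vartheta$ in $L_1$.

No modulus of continuity is required. The condition is automatic for functionals of the conditional law of $Y$ given $X$.

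### 5.2. Efficiency of maximum likelihood estimation

**THEOREM 3 (Efficiency).** *Let $T_n$ be any estimates of $f(\theta)$. Let $\mathcal S_n(\mathbf Y)\subset\Theta$ be any confidence sets with $\inf_{\theta\in K_j}P_\theta(\theta\in\mathcal S_n)\to1$ for each $j$; the choice $\mathcal S_n=\Theta$ is allowed.*

(a) *Under Condition A there are random penalties such that*

$$n^{1/2}\{f(\hat\theta_n)-T_n\}\to0\ \text{ in }P_{\theta_n}\text{-probability},\qquad P_{\theta_n}(\hat\theta_n\in\mathcal S_n)\to1, \tag{5.4}$$

*along every sequence $\theta_n$ for which Condition C holds.*

(b) *Under Conditions B and D there are nonrandom finite sieves for which the same conclusion holds with $f(\hat p_n)$ in place of $f(\hat\theta_n)$. Their elements satisfy $\sup|\log h|\to0$ uniformly, and $\|\tilde p-p_\vartheta\|_1\le n^{-2}$.*

**COROLLARY 2 (Completeness).** *Assume Condition A, and the setting of Section 5.1 at each point of a set $\Theta_0\subset\Theta$. The following are equivalent:*

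(i) *some estimate of $f$ is efficient at every point of $\Theta_0$;*

(ii) *some substitution MLE with a random penalty is efficient at every point of $\Theta_0$.*

*Under Conditions B and D, they are also equivalent to:*

(iii) *some substitution MLE over nonrandom finite sieves of reweightings is efficient at every point of $\Theta_0$.*

## 6. Discussion

The construction has three parts, each of which draws on known devices.

The first part produces a prior. Under any prior, the true parameter and a posterior draw are exchangeable given the data. Hence (4.1) holds for a posterior draw on average over that prior. The fixed point argument used for market equilibrium [Gale (1955)] then gives one prior for which it holds at every $\theta$. Müller and Norets (2016) used a fixed point argument to obtain priors whose credible sets have frequentist coverage. Hoffmann, Rousseau and Schmidt-Hieber (2015) constructed priors with adaptive posterior rates for general losses. A posterior draw is in turn a maximizer under a Gumbel perturbation; see Papandreou and Yuille (2011), and the related representation of Li and El Gamal (2018).

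The second part removes the extra variance of a posterior draw. We attach to each parameter value a short piece of a nearly least favorable submodel, and replace its density by the upper envelope of the densities on that piece, as in Shtarkov (1987). One maximization then samples between pieces and optimizes within them. Optimization along a least favorable submodel is also the basis of targeted learning [van der Laan and Rubin (2006)], where the submodel passes through a preliminary estimate. Here all the pieces are fixed in advance.

The third part turns the random penalty into a nonrandom sieve. We thin the prior by sampling, as in the soft covering argument of Wyner (1975). We extract random bits from the observations, following Dvoretzky, Wald and Wolfowitz (1951). These bits enter the likelihood through low, narrow bumps at the data points. Such bumps cause the failures of maximum likelihood in Birgé and Massart (1993) and in Example 3 of Shen (1997). Here their heights are chosen so that the gain in likelihood reproduces the required penalty.

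Two features of the result cannot be avoided in general. Proposition 3 shows that convexity must be given up. The method must also depend on $f$, for a reason familiar from Bickel and Ritov (2003). In Example 3, if one $\hat\theta_n$ is efficient at $\theta$ for both $\|\cdot\|^2$ and $\langle\theta,\cdot\rangle$, then expanding the square gives $\|\hat\theta_n-\theta\|^2=o_p(n^{-1/2})$. Section 7 shows that this cannot hold for all $\theta$ when $\alpha\le1/2$.

We make no general claim for nonrandom penalties on $\Theta$ itself, or for penalties of the form $\lambda_nJ$ with a fixed $J$.

## 7. Applications

**EXAMPLE 1 (continued).** Take $K_j=\Theta$ and $X=Y$. The densities are bounded above and away from zero, so Condition B follows from the Arzelà–Ascoli theorem. Condition D holds because $\phi(x)=-x\log x$ is Lipschitz on compact subsets of $(0,\infty)$. Let $V\subset L_2(P_\theta)$ consist of the $\alpha$-Hölder functions with mean zero, and put $\theta_{n,v}=\theta(1+n^{-1/2}v)$ for large $n$. Then $v^*=-\log\theta-f(\theta)$.

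We recall why an efficient estimate exists, following Laurent (1996). Use $\lfloor n/\log n\rfloor$ observations to form a dyadic histogram $\tilde\theta$ with a number of bins of order $n^{1/(2\alpha+1)}$. Since $\alpha>1/4$,

$$\|\tilde\theta-\theta\|_\infty=O_p(n^{-\alpha/(2\alpha+1)}\log n)=o_p(n^{-1/6}).$$

Consequently,

$$f(\theta)=f(\tilde\theta)+\int\phi'(\tilde\theta)(\theta-\tilde\theta)+\tfrac12\int\phi''(\tilde\theta)(\theta-\tilde\theta)^2+o_p(n^{-1/2}).$$

From the remaining observations, estimate the first integral by a sample mean. Estimate the second by the U-statistic with kernel

$$\int\phi''(\tilde\theta)\{\Pi(\cdot,y)-\tilde\theta\}\{\Pi(\cdot,y')-\tilde\theta\},$$

where $\Pi$ is the projection kernel for $k\asymp n/\log n$ dyadic bins. Given $\tilde\theta$, this statistic has bias $O_p(k^{-2\alpha})=o_p(n^{-1/2})$ and variance $O_p(\|\tilde\theta-\theta\|_2^2/n+k/n^2)=o_p(1/n)$. The sample mean supplies the term $\Delta_n(v^*)$, so (5.1) holds.

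For $\mathcal S_n$, take the $L_2$-ball of radius $Mn^{-\alpha/(2\alpha+1)}$ about the full-sample histogram with $k'\asymp n^{1/(2\alpha+1)}$ bins. The squared stochastic error of this histogram has mean $O(k'/n)$ and variance $O(k'/n^2)$. For large fixed $M$, the coverage therefore tends to one uniformly. Theorem 3(b) now gives Proposition 1, since $\|\hat p_n-\hat\theta_n\|_2^2=O(n^{-2})$. □

**EXAMPLE 2 (continued).** Take $K_j=\Theta$, and let $X$ be the covariate. Condition B follows from the identity $\int p_\theta^2/p_\vartheta=\int_0^1e^{(\theta-\vartheta)^2}$, and Condition D is automatic. The efficient influence function is $2\theta(X)e$.

Let $\tilde\theta$ be a dyadic regressogram, truncated at $\pm B$, computed from a subsample as above. Put $\hat e_i=Z_i-\tilde\theta(X_i)$ for the remaining observations. Let $T_n$ be the sum of $\int\tilde\theta^2$, the average of $2\tilde\theta(X_i)\hat e_i$, and the average over $i\ne l$ of $\hat e_i\hat e_l\Pi(X_i,X_l)$. Its conditional bias is $-\|\theta-\Pi\theta\|_2^2=o(n^{-1/2})$, and its last term has conditional variance $o_p(1/n)$. Hence $T_n$ is efficient.

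Choose $\mathcal S_n$ as before, centered at the projection estimate with $k'$ bins. Theorem 3(b) and Remark 2 give Proposition 2. □

**EXAMPLE 3 (continued).** Here $V=\Theta$, and efficiency at $\theta$ means

$$f(\hat\theta_n)=\|\theta\|^2+2n^{-1/2}\langle\xi,\theta\rangle+o_p(n^{-1/2}).$$

(i) Use the same noise, set and penalty under all three parameter values. Denote the estimates by $\theta+e_+$, $-\theta+e_-$ and $e_0$. By strong concavity, each criterion exceeds its value at any other point by at least half the squared distance from its maximizer to that point. Adding two such inequalities gives

$$\|\pm\theta+e_\pm-e_0\|^2\le\langle\pm\theta,\ \pm\theta+e_\pm-e_0\rangle .$$

Summing over the two signs, we obtain

$$\|e_+-e_0\|^2+\|e_--e_0\|^2+\langle e_+-e_-,\theta\rangle\le0. \tag{7.1}$$

Efficiency at zero gives $\|e_0\|^2=o_p(n^{-1/2})$. When the expansions at $\theta$ and $-\theta$ are added, the noise terms cancel, so

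$$D_n:=2\langle e_+-e_-,\theta\rangle+\|e_+\|^2+\|e_-\|^2=o_p(n^{-1/2}).$$

Insert this in (7.1), and use $\|e-e_0\|^2\ge\frac34\|e\|^2-3\|e_0\|^2$. The result is

$$\tfrac12(\|e_+\|^2+\|e_-\|^2)\le12\|e_0\|^2-D_n=o_p(n^{-1/2}).$$

(ii) If $\alpha>1/2$, keep the first $k\asymp n^{1/(2\alpha+1)}$ coordinates. This linear sieve is efficient because $k/n+k^{-2\alpha}=o(n^{-1/2})$.

If $\alpha\le1/2$, let $\theta_j=\pm1/j$ with independent fair signs. For $n^{1/2}<j\le2n^{1/2}$, any estimate fails to have the sign of $\theta_j$ with probability at least $c=P(\xi_1>1)$. With probability at least $c/2$, it therefore fails for a fraction at least $c/2$ of these coordinates. Its squared error is then at least a constant times $n^{-1/2}$. By dominated convergence, the conclusion of (i) cannot hold for all choices of signs.

(iii) The balls of $\Theta$ are compact in $\ell_2$, so Condition A holds. For $\alpha>1/4$ and $k=\lfloor n/\log n\rfloor$, the estimate $\sum_{j\le k}(Y_j^2-1/n)$ is efficient: its bias is $O(k^{-2\alpha})$, and its quadratic part has variance $2k/n^2$. Apply Theorem 3(a). □

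## 8. Technical proofs

Fix $n$, $K$ and $W$. A *cluster* centered at $\theta$ is a set $C\subset K$ of at most $n$ points, containing $\theta$, together with a function $\lambda:C\to[0,\log(n+1)]$ such that $\lambda(\theta)=0$. Define

$$q_C=\max_{\vartheta\in C}e^{-\lambda(\vartheta)}\mathbf p_\vartheta,$$

$$W_C(\mathbf y)=\max\big\{W(\vartheta,\mathbf y):\vartheta\in C,\ e^{-\lambda(\vartheta)}\mathbf p_\vartheta(\mathbf y)\ge e^{-1/n}q_C(\mathbf y)\big\}.$$

Let $\mathcal E(\theta)$ be the infimum of $\int q_CW_C$ over clusters centered at $\theta$. The one-point cluster shows that $\mathcal E(\theta)\le E_\theta W(\theta,\mathbf Y)$. We prove Theorems 1 and 2 with $\mathcal E(\theta)$ in place of $E_\theta W(\theta,\mathbf Y)$. These stronger forms will be used for Theorem 3.

Fix a positive probability density $m$ for the data, and $\gamma>0$. Given clusters $C_1,\dots,C_r$, write $q_l$, $W_l$ and $\lambda_l$ for their associated functions. For a probability vector $\pi$, put

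$$q_\pi=\sum_l\pi_lq_l,\qquad b_\pi=\sum_l\pi_lq_lW_l,\qquad R_\pi=\frac{\gamma m+b_\pi}{\gamma m+q_\pi}.$$

Then $b_\pi/q_\pi\le R_\pi\le1$ where $q_\pi>0$, and $R_\pi=1$ where $q_\pi=0$.

**LEMMA 1.** *Under Condition A there are finitely many clusters and a probability vector $\pi$ such that*

$$\int\mathbf p_\theta R_\pi\le\mathcal E(\theta)+3\gamma\qquad\text{for all }\theta\in K.$$

**PROOF.** Partition $K$ into nonempty sets $K^1,\dots,K^r$ on each of which the densities $\mathbf p_\theta$ have $L_1$-diameter at most $\gamma$. Choose a cluster $C_l$, centered at a point $\theta^l\in K^l$, with

$$\int q_lW_l\le\inf_{K^l}\mathcal E+\gamma .$$

Define

$$z_l(\pi)=\int q_lR_\pi-\int q_lW_l-\gamma .$$

These functions are continuous on the simplex, by dominated convergence. Since $q_\pi R_\pi\le\gamma m+b_\pi$,

$$\sum_l\pi_lz_l(\pi)\le0\qquad\text{for every }\pi. \tag{8.1}$$

Put $s(\pi)=\sum_lz_l(\pi)^+$. By Brouwer's theorem, the map $\pi\mapsto(\pi+z(\pi)^+)/(1+s(\pi))$ has a fixed point. At that point $z_l^+=s\pi_l$ for all $l$. If $s>0$, then $\sum_l\pi_lz_l=s\sum_l\pi_l^2>0$, contrary to (8.1). Hence $z_l\le0$ for all $l$.

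For $\theta\in K^l$, the inequality $\mathbf p_{\theta^l}\le q_l$ now gives

$$\int\mathbf p_\theta R_\pi\le\gamma+\int q_lR_\pi\le2\gamma+\int q_lW_l\le\mathcal E(\theta)+3\gamma.\qquad\square$$

**PROOF OF THEOREM 1.** Apply Lemma 1 with $\gamma/3$ in place of $\gamma$, and discard the clusters with $\pi_l=0$. Let $E_l$ be independent standard exponential variables, independent of the data. On $\bigcup_lC_l$ define

$$J_n(\vartheta)=\min_{l:\,\vartheta\in C_l}\{\lambda_l(\vartheta)+\log(E_l/\pi_l)\}.$$

Condition on data with $q_\pi>0$. The index $\hat l$ minimizing $E_l/(\pi_lq_l)$ is almost surely unique, and it equals $l$ with probability $\pi_lq_l/q_\pi$. Every penalized MLE belongs to $C_{\hat l}$ and attains the maximum defining $q_{\hat l}$. Thus $W(\hat\theta_n,\mathbf Y)\le W_{\hat l}$, and its conditional expectation is at most $b_\pi/q_\pi\le R_\pi$. The bound $R_\pi$ also holds where $q_\pi=0$. Integration and Lemma 1 finish the proof. □

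To replace the penalty by a sieve, we need an almost exponential variable that is a maximum of sums of small terms.

**LEMMA 2.** *Let $\log(n+1)\le L\le n/252$, and let $B$ be binomial $(n,1/2)$. There are $\rho\le100(L/n)^{1/2}$ and finitely many pairs $(a_j,s_j)$, with $-n\rho\le a_j\le0$ and $0\le s_j\le\rho$, with the following property. The variable*

$$G=\max_j(a_j+s_jB)$$

*can be coupled with a standard exponential variable $E$ so that $E-\rho\le G\le E$ whenever $E<13L$.*

**PROOF.** Put $\Gamma(j)=-\log P(B\ge j)$ for $0\le j\le n$. Binomial tails are log-concave, so $\Gamma$ is convex. It is also nondecreasing, with $\Gamma(0)=0$.

Let $x=(7nL)^{1/2}$, $j^*=\lceil n/2+x\rceil$ and $j'=j^*+\lceil x\rceil$. Then $j'\le n/2+3x\le n$. Hoeffding's inequality gives $\Gamma(j^*)\ge14L$. In the other direction,

$$P(B=j')\ge(n+1)^{-1}\exp\{-n\,\mathrm{KL}(j'/n\,\|\,1/2)\},\qquad \mathrm{KL}(y\,\|\,1/2)\le4(y-1/2)^2 .$$

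Hence $\Gamma(j')\le L+36x^2/n=253L$.

For $0\le j\le j^*$, set $s_j=\Gamma(j+1)-\Gamma(j)$ and $a_j=\Gamma(j)-js_j$, and let $\rho=s_{j^*}$. Convexity gives the stated ranges of $a_j$ and $s_j$, and

$$\rho\le253L/x\le100(L/n)^{1/2}.$$

It also gives $G=\Gamma(B)$ when $B\le j^*$.

Finally, realize $B$ as $\max\{j:\Gamma(j)\le E\}$, which has the correct law. If $E<13L$, then $B<j^*$ and $\Gamma(B)\le E<\Gamma(B)+\rho$. □

**PROOF OF THEOREM 2.** Let $m$ be the equal mixture of an arbitrary positive density and the average of the densities $g_l^{\otimes n}$ from a minimal covering in Condition B. Then

$$\int\mathbf p_\theta^2/m\le2e^{H(u,K)}(1+u^2)^n\le e^L\qquad(\theta\in K). \tag{8.2}$$

Apply Lemma 1 with this $m$ and $\gamma=e^{-L}$. Take $c_0$ so small that Lemma 2 applies and $2\rho+L/n\le1$.

*Step 1: thinning.* Clusters have at most $n\le e^L$ points, so (8.2) gives $\int q_l^2/m\le e^{2L}$. Let $\pi'$ be the empirical distribution of $N_0=\lceil e^{10L}\rceil$ independent draws from $\pi$. By the Cauchy–Schwarz inequality,

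$$E\int|q_{\pi'}-q_\pi|\le N_0^{-1/2}\int\Big(\sum_l\pi_lq_l^2\Big)^{1/2}\le N_0^{-1/2}e^L\le e^{-4L}.$$

The same bound holds for $b_{\pi'}-b_\pi$. Fix a realization for which the two integrals sum to at most $2e^{-4L}$. Since

$$|R_{\pi'}-R_\pi|\le\min\Big\{1,\ \frac{|b_{\pi'}-b_\pi|+|q_{\pi'}-q_\pi|}{\gamma m}\Big\},$$

we have $\int m|R_{\pi'}-R_\pi|^2\le2e^{-3L}$. Together with (8.2) and Lemma 1, this yields

$$\int\mathbf p_\theta R_{\pi'}\le\mathcal E(\theta)+5\gamma\qquad(\theta\in K). \tag{8.3}$$

Repeat each of the $N_0$ drawn clusters $n$ times. Relabel the resulting list as $C_1,\dots,C_N$, where $N=nN_0\le e^{12L}$, and put $Q=\sum_{k\le N}q_k$. Where $Q>0$,

$$q_k\le Q/n,\qquad\sum_kq_kW_k/Q\le R_{\pi'}. \tag{8.4}$$

Let $F=\bigcup_kC_k$. This set does not depend on $\tau$.

*Step 2: selection by random bits.* Let $\mathbf u=(u_{ik})_{i\le n,\,k\le N}$ be independent fair bits. Let $G_k$ be the variable of Lemma 2 computed from $B_k=\sum_iu_{ik}$. Call $k$ a *contender* if

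$$\log q_k+G_k\ge\max_l(\log q_l+G_l)-1/n .$$

Let $\Phi(\mathbf y,\mathbf u)$ be the largest value of $W_k(\mathbf y)$ among the contenders.

Fix $\mathbf y$ with $Q>0$, and couple the $G_k$ with independent exponential variables $E_k$. With probability at least $1-Ne^{-13L}\ge1-\gamma$, all the $E_k$ are less than $13L$. On this event every contender satisfies

$$\log q_k+E_k\ge\max_{l\ne k}(\log q_l+E_l)-\rho-1/n. \tag{8.5}$$

The variables $e^{-E_l}$ are uniform on $[0,1]$, so

$$P\Big(\min_{l\ne k}e^{-E_l}/q_l>x\Big)=\prod_{l\ne k}(1-xq_l)^+\le e^{-x(Q-q_k)}.$$

Conditioning on the $E_l$ with $l\ne k$, we see that (8.5) has probability at most

$$e^{\rho+1/n}q_k\,E\min_{l\ne k}\frac{e^{-E_l}}{q_l}\le\frac{e^{\rho+1/n}q_k}{Q-q_k}\le\Lambda\frac{q_k}{Q},\qquad\Lambda=\frac{n}{n-1}e^{\rho+1/n}.$$

By (8.4),

$$E_{\mathbf u}\Phi(\mathbf y,\mathbf u)\le\Lambda R_{\pi'}(\mathbf y)+\gamma. \tag{8.6}$$

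This also holds where $Q=0$, because there $R_{\pi'}=1$.

*Step 3: taking the bits from the observations.* Let $\theta^1,\dots,\theta^r$ be the centers chosen in Lemma 1. There are a finite partition $\mathcal A$ of the space of one observation, and functions $\Phi'(\cdot,\mathbf u)$ constant on products of its cells, such that

$$\sum_{\mathbf u}E_{\theta^l}|\Phi(\mathbf Y,\mathbf u)-\Phi'(\mathbf Y,\mathbf u)|\le\gamma\qquad(l\le r).$$

This is possible because measurable rectangles generate the product σ-field, and only finitely many functions and measures are involved.

Lyapunov's convexity theorem implies that, given finitely many finite atomless measures, the space can be split into any finite number of pieces that have equal mass under each measure. Apply this to the measures

$$D\mapsto P_{\theta^l}(Y\in A,\ X\in D),\qquad A\in\mathcal A,\ l\le r.$$

We obtain a function $U=(U_1,\dots,U_N)$ of $X$, with values in $\{0,1\}^N$, that under each $\theta^l$ is uniform and independent of the cell containing $Y$.

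Put $\mathbf U=(U_k(X_i))_{i,k}$. Then $E_{\theta^l}\Phi'(\mathbf Y,\mathbf U)=E_{\theta^l}E_{\mathbf u}\Phi'(\mathbf Y,\mathbf u)$. Replacing $\Phi'$ by $\Phi$ on the two sides costs at most $2\gamma$. Replacing $\theta^l$ by any $\theta\in K^l$ costs at most another $2\gamma$. Hence, by (8.3) and (8.6),

$$E_\theta\Phi(\mathbf Y,\mathbf U)\le\Lambda\{\mathcal E(\theta)+5\gamma\}+5\gamma\qquad(\theta\in K). \tag{8.7}$$

*Step 4: the sieve.* Let $\tau'=\min\{\tau/4,\,1/(2n^2)\}$. Partition the range of $X$ into finitely many cells, each of probability at most $\tau'/n$ under every $\vartheta\in F$.

The sieve has one element for each $k\le N$, each $\vartheta\in C_k$, each index $j$ of Lemma 2, and each union $D$ of at most $n$ cells. This element is $p_\vartheta h$, where

$$h(x)=\zeta^{-1}\exp\{\beta(x)1_D(x)\},\qquad\beta(x)=\rho+s_jU_k(x)+\frac{a_j+L-\lambda_k(\vartheta)}{n},$$

and $\zeta$ is the normalizing constant. By Lemma 2, $0\le\beta\le2\rho+L/n\le1$. Consequently $1\le\zeta\le1+2\tau'$, so that $0\le n\log\zeta\le1/n$ and $\|p_\vartheta h-p_\vartheta\|_1\le4\tau'$. This proves (4.2).

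Compute $G_k$ from the bits $\mathbf U$. Since $\beta\ge0$, the log-likelihood of the element above is at most

$$\log\mathbf p_\vartheta-\lambda_k(\vartheta)+G_k+n\rho+L .$$

For fixed $(k,\vartheta)$, this bound is attained to within $1/n$ by taking the best $j$ and a set $D$ containing all the $X_i$. The pair $(k,\vartheta)$ of any sieve MLE therefore satisfies

$$\log\mathbf p_\vartheta-\lambda_k(\vartheta)+G_k\ge\max_l(\log q_l+G_l)-1/n .$$

It follows that $k$ is a contender and that $e^{-\lambda_k(\vartheta)}\mathbf p_\vartheta\ge e^{-1/n}q_k$. Thus $W(\hat\theta_n,\mathbf Y)\le\Phi(\mathbf Y,\mathbf U)$. Since $\Lambda=1+O((L/n)^{1/2})$, inequality (8.7) gives (4.3). □

**PROOF OF COROLLARY 1.** Take $W(\vartheta,\mathbf y)=d^s(g(\vartheta),T(\mathbf y))$, and apply Minkowski's inequality. □

**PROOF OF THEOREM 3.** For (a), use $K=K_n$ and $\gamma=1/n$. For (b), let $j_n\to\infty$ so slowly that $H(1/j_n,K_{j_n})=o(n)$. Use $K=K_{j_n}$, $u=1/j_n$ and the least admissible $L$. Then $L\to\infty$ and $L=o(n)$. By Condition D and the finiteness of $F$, we can choose $\tau\le n^{-2}$ so that $|f(\tilde p)-f(\vartheta)|\le1/n$ throughout the sieve.

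In both cases use the loss

$$W_n(\vartheta,\mathbf y)=\min\big\{1,\ |n^{1/2}(f(\vartheta)-T_n(\mathbf y))|^3+1(\vartheta\notin\mathcal S_n(\mathbf y))\big\}.$$

By the stronger forms of Theorems 1 and 2, it suffices to show that $\mathcal E_n(\theta_n)\to0$ whenever Condition C holds.

Fix $\kappa\in(0,1)$, a positive multiple $M$ of $\kappa$, and $\varepsilon\in(0,\kappa)$. Take the alternatives that Condition C supplies for $\varepsilon$. Put $\mathcal T=\kappa\mathbb Z\cap[-M,M]$, and consider

$$C=\{\theta_{n,t}:t\in\mathcal T\},\qquad\lambda(\theta_{n,t})=\kappa|t| .$$

For large $n$ these points lie in $K$, and they are distinct by (5.2). They form a cluster centered at $\theta_n$. Bounding a maximum by a sum, we get

$$\mathcal E_n(\theta_n)\le\sum_{t\in\mathcal T}e^{-\kappa|t|}E_{\theta_{n,t}}W_C. \tag{8.8}$$

Let $\Omega_n$ be the event that, for every $t\in\mathcal T$, the stochastic remainder in (5.2) is at most $\kappa^2$ in absolute value and $\theta_{n,t}\in\mathcal S_n$. The laws $P_{\theta_{n,t}}$ are mutually contiguous, so the probability of $\Omega_n$ tends to one under each of them.

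Suppose that $\Omega_n$ occurs, that $|\Delta_n|\le M$, and that $n\ge\kappa^{-2}$. Choose $t_0\in\mathcal T$ within $\kappa$ of $\Delta_n$. If $\theta_{n,s}$ enters the maximum defining $W_C$, then comparison with $t_0$ gives

$$\tfrac12(s-\Delta_n)^2\le\tfrac12\kappa^2+\kappa|s-t_0|+3\kappa^2 .$$

Hence $|s-\Delta_n|\le5\kappa$. Let $A_n$ be the event in (5.3). If in addition $A_n$ does not occur, then the second part of (5.2) gives

$$W_C\le(5\bar\sigma+2)^3\kappa^3$$

for large $n$.

By Le Cam's third lemma, $\Delta_n\Rightarrow N(t,1)$ under $\theta_{n,t}$. Splitting $A_n$ according to whether the likelihood ratio exceeds $\varepsilon^{-1/2}$, we obtain

$$\limsup_nP_{\theta_{n,t}}(A_n)\le\varepsilon^{1/2}+P\{N(t^2/2,t^2)\ge\tfrac12\log(1/\varepsilon)\}=:\omega_t(\varepsilon).$$

Thus (8.8) yields

$$\limsup_n\mathcal E_n(\theta_n)\le\sum_{t\in\mathcal T}e^{-\kappa|t|}\Big[(5\bar\sigma+2)^3\kappa^3+P\{|N(t,1)|\ge M\}+\omega_t(\varepsilon)\Big].$$

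The left side does not depend on $\varepsilon$, $M$ or $\kappa$. Let $\varepsilon\to0$, which removes the last term. Next let $M\to\infty$. Since $\sum_{t\in\kappa\mathbb Z}e^{-\kappa|t|}\le3\kappa^{-2}$, dominated convergence removes the middle term and leaves

$$\limsup_n\mathcal E_n(\theta_n)\le3(5\bar\sigma+2)^3\kappa .$$

Finally let $\kappa\to0$. □

**PROOF OF COROLLARY 2.** By Theorem 3, (i) implies (ii) and, under the additional conditions, (iii). Clearly (iii) implies (i). If (ii) holds, let $T_n$ be the smallest conditional median of $f(\hat\theta_n)$ given the data. Whenever the remainder in (5.1) for $T_n$ exceeds $\varepsilon$ in absolute value, so does the remainder for $f(\hat\theta_n)$, with conditional probability at least $1/2$. Hence $T_n$ is a nonrandomized efficient estimate. □
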